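\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\begin{document}

\title{Exact Channel Sharing with Count Feedback: $\log\log n$ Slots in the Worst Case, Constant Time for Even Sharing at Moderate Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $n$ indistinguishable users that each choose one of $k$ commonly labeled actions on every slot and are then told how many users chose each action. The users know $n$, cooperate, and run independent copies of one algorithm. They want to minimize the expected time until the counts exactly equal a given target vector. Channel capture is the special case $(1,n-1)$. It is shown that every target can be reached in at most $\log_2\log_2 n+O(1)$ expected slots. This is optimal to first order, because an even split between two actions takes at least $(1-o(1))\log_2\log_2 n$ slots under every algorithm. For spreading $n\geq k$ users evenly over $k$ channels, the optimal time is far from monotone in $n$. It stays bounded if and only if the load $L=\lfloor n/k\rfloor$ satisfies $(\log k)^{\Omega(1)}\leq L+1\leq k^{O(1)}$. Outside this range the optimal time is found to first order, except at loads that are at most polynomial in $\log\log n$, where the bounds can differ by a factor $O(\log\log\log n)$.
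\end{abstract}

\section{Introduction}

This paper studies how long identical users need in order to divide themselves into different roles. Neely \cite{neely} raised this question for a slotted multiple access channel that reports the number of transmitters after each slot. His task is to make exactly one user transmit, which takes constant expected time. He proves an algorithm optimal for $n\in\{1,2,3,4,6\}$ and points out the obstacle to a general converse: an algorithm can maintain a growing collection of groups and let many of them randomize at once.

One capture is only the first step in sharing a resource. A system may need exactly half of its users to transmit, or one user on each of $n$ channels, or equal loads on $k$ channels. This paper treats all such targets. It gives one algorithm for them and two converses that hold for all algorithms. The emphasis is on how the optimal time grows with the system. The exact constants conjectured in \cite{neely} for the target $(1,n-1)$ are not addressed.

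\subsection{Main results}

Throughout, $\log$ has base 2. For a target $h=(h_1,\ldots,h_k)$, let $z^*(h)$ be the infimum expected time until each action $i$ is chosen by exactly $h_i$ users on the same slot.

The first result is that $z^*(h)\leq\log\log n+O(1)$ for all $k$ and $h$, and that the leading constant cannot be improved. For every fixed $k$,
$$z^*(h)=(1+o(1))\log\log D\quad\mbox{as } D=n-\max_i h_i\rightarrow\infty .$$

The second result concerns even sharing of $k$ channels at load $L=\lfloor n/k\rfloor\geq 1$. Here the optimal time is governed by
\begin{equation}\label{eq:Psi}
\Psi=\log\left(1+\frac{\log L}{\log k}\right)+\frac{\log\log k}{\log(L+1)} .
\end{equation}
The first term is the cost of hitting large numbers exactly. The second is the cost of separating the last few users that have behaved alike. The optimal time is at most $\Psi+O(1)$, and it is bounded if and only if $\Psi$ is bounded. It equals $(1+o(1))\Psi$ when $\Psi\rightarrow\infty$ and $L$ grows faster than every power of $\log\log n$. Some cases with $k\rightarrow\infty$ are as follows.

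\begin{center}
\begin{tabular}{|c||c|c|}
\hline
Number of users & Every algorithm needs & This paper achieves\\ \hline\hline
$k$ & $(1-o(1))\log\log k/\log\log\log k$ & $\log\log k+O(1)$\\ \hline
$k\lceil\log k\rceil$ & $1$ & $O(1)$\\ \hline
$k^{100}$ & $1$ & $O(1)$\\ \hline
$2^k$ & $(1-o(1))\log k$ & $(1+o(1))\log k$\\ \hline
\end{tabular}
\end{center}

It was found in \cite{neely} that three users capture a channel slightly faster than two. The table shows that with many channels, adding users can reduce the optimal time by an unbounded factor. Keeping many groups at once is what makes the constant time algorithm work.

\subsection{Load balancing and dispersion games}

Learning to coordinate under symmetry constraints is studied in \cite{crawford}. Alpern and Reyniers \cite{alpern} introduce the problem of dispersing indistinguishable agents that observe the population of every location. Even-Dar and Mansour \cite{evendar} balance $n$ users over $k$ resources in $O(\log\log n+\log k)$ expected rounds. Dhar, Sasidevan, and Chakrabarti \cite{dhar} describe a strategy with time of order $\log\log n$ for two actions, and one with time of order $\log n$ for $k=n$. The first phase of the algorithm below is the square root contraction used in \cite{evendar}\cite{dhar}, so the upper bound for fixed $k$ is essentially due to those works. The later phases remove the $\log k$ term.

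Berenbrink et al.\ \cite{berenbrink} use less information and obtain $O(\log\log n+k^4)$ rounds. They also prove an $\Omega(\log\log n)$ bound for their own protocols. The converses below appear to be the first that grow with $n$ and apply to every algorithm with count feedback.

The models should not be confused. The works \cite{evendar}\cite{dhar}\cite{berenbrink} consider incentives and use simple rules. The users here are cooperative, share labels for the actions, and remember all feedback. Parallel balls-into-bins models \cite{adler}\cite{lenzen} are different again. There, a bin can answer individual balls, but there is no public feedback.

\subsection{Symmetry breaking and converse techniques}

Zhang, Combes, and Yang \cite{zhang} consider symmetry breaking over noisy channels, including targets given by population vectors. They fix the number of users and study error exponents as time grows. The present paper lets the number of users grow and studies the expected time.

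The converse for large loads uses the fact that feedback is a linear function of the numbers of users with each history. A dimension count finds a slot on which a fast algorithm must be lucky. Short integer vectors, found by the pigeonhole argument of Siegel's lemma, show that such luck is rare.

The converse for small loads bundles users into virtual users, as in \cite{neely}, and shows that their posterior distributions continue to overlap. Preserving an overlap is related to round lower bounds for sparse set disjointness \cite{saglam}. The proof also uses the pinning technique of \cite{montanari}\cite{raghavendra}, in which a random number of variables are revealed to make the others nearly pairwise independent.

\subsection{Outline}

Section \ref{section:model} defines the problem and Section \ref{section:algorithm} gives the algorithm. Sections \ref{section:large} and \ref{section:small} prove the converses. Section \ref{section:consequences} combines the bounds and applies them to repeated games.

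\section{The coordination problem}\label{section:model}

Fix integers $n\geq2$ and $k\geq2$, and write $[k]=\{1,\ldots,k\}$. On each slot $t\in\{1,2,\ldots\}$, every user chooses exactly one action in $[k]$. All users then receive the vector $F[t]=(F_1[t],\ldots,F_k[t])$, where $F_i[t]$ is the number that chose action $i$. An action can represent a channel or silence. For $k=2$ this is the single channel model of \cite{neely}. For larger $k$ it describes users with one radio each, whereas the multi-channel section of \cite{neely} permits simultaneous transmissions by one user.

Each user has a private \emph{seed} $U$. The seeds are independent and uniform on $[0,1)$. An \emph{algorithm} is a sequence of Borel functions $g_t$, common to all users. The action on slot $t$ of a user with seed $U$ is
$$g_t(U,F[1],\ldots,F[t-1]).$$
A user's own past actions are functions of these arguments, so they need not be listed.

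A \emph{target} is a vector $h$ of $k$ nonnegative integers with sum $n$. It is known to all users. Define
$$Z=\inf\{t\geq1:F[t]=h\},\qquad z^*(h)=\inf\expect{Z},$$
where the second infimum is over all algorithms. Shared randomness cannot reduce $z^*(h)$, since conditioning on it gives an algorithm of the above form. Without loss of generality, all users repeat their actions after slot $Z$. Thus $Z\leq r$ if and only if $F[r]=h$.

The letter $C$ and the $O(\cdot)$ notation refer to absolute constants.

\section{An algorithm for every target}\label{section:algorithm}

Let $D=n-\max_ih_i$, and let $\ell$ be the smallest positive entry of $h$. If $D=0$ then $z^*(h)=1$.

\begin{thm}\label{thm:upper}
For every $k\geq 2$ and every target with $D\geq1$,
\begin{equation}\label{eq:upper}
z^*(h)\leq\log\left(1+\frac{\log D}{\log k}\right)+\frac{\log\log k}{\log(\ell+1)}+C .
\end{equation}
In particular, $z^*(h)\leq\log\log n+C+1$ for all $k$ and $h$.
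\end{thm}

The second statement follows from the first. If $k\leq n$, the two nonconstant terms sum to at most $\log(\log k+\log D)\leq\log\log n+1$. If $k>n$, use only $n$ of the actions, including all those with $h_i>0$. The next subsections prove \eqref{eq:upper}.

Define
$$b=(1+\ln 2k)^2,\qquad d=\lceil4bk^{1/12}\rceil,\qquad m=\min\{\ell,d\}.$$
The following operation is used several times. Suppose there are at most $2k$ disjoint, publicly named classes of users, and each user knows which class, if any, it belongs to. Then the classes can be \emph{counted} in at most four slots. On each slot, up to $k-1$ classes take distinct actions in $[k-1]$ and all other users take action $k$.

\subsection{Phase 1: Approaching the target}

Initially, regard all users as being on an action with the largest $h_i$. Given the current counts $F$, each user on an action with $F_i>h_i$ leaves it with probability $(F_i-h_i)/F_i$. A user that leaves selects action $j$ with probability proportional to $(h_j-F_j)^+$. Let $X_t=\max_i|F_i[t]-h_i|$, so $X_0=D$. The phase ends at the first $t\geq0$ with $X_t\leq d$.

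For the analysis, let this rule run forever. Given the past, each $F_i[t+1]-h_i$ has the form $\pm(Y-\expect{Y})$, where $Y$ is a sum of independent Bernoulli variables with $\expect{Y}\leq X_t$. Its moment generating function at $\theta\in[-1,1]$ is therefore at most $\exp(X_t\theta^2)$. If $X_t\geq1$, take $\theta=X_t^{-1/2}$ to get
$$\expect{X_{t+1}\mid \mbox{past}}\leq\frac{\ln 2k+X_t\theta^2}{\theta}=\sqrt{bX_t}.$$
The resulting bound also holds when $X_t=0$. Jensen's inequality gives $\expect{X_t}\leq bD^{2^{-t}}$. Hence $\expect{X_{t_0}}\leq d/4$ for
$$t_0=\left\lceil\log\left(1+\frac{\log D}{\log k}\right)\right\rceil+4 .$$
While $X_t>d\geq4b$, we have $\sqrt{bX_t}\leq X_t/2$. By Markov's inequality, the phase lasts more than $t_0+s$ slots with probability at most $2^{-s-2}$. Its expected length is at most $t_0+1$.

\subsection{Phase 2: Creating vacancies}

From now on, each user is either \emph{assigned} to a final action or \emph{free}. The \emph{vacancy} $v_i$ is $h_i$ minus the number assigned to action $i$. The number of free users is $u=\sum_iv_i$.

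Let $F$ be the counts at the end of Phase 1. If $h_i\leq5d$, all users on action $i$ become free, so $v_i=h_i$. If $h_i>5d$, then $F_i>4d$. In that case each user on $i$ becomes free with probability $4d/F_i$ and otherwise is assigned to $i$. The assigned classes are then counted.

In the second case, the Chernoff bound shows that the number freed from $i$ lies in $[2d,6d]$ except with probability $2e^{-d/3}$. When it does, $v_i\in[d,7d]$. Since $2ke^{-d/3}<1/2$, with probability at least $1/2$ we have
\begin{equation}\label{eq:vacancy}
v_i=0\quad\mbox{or}\quad m\leq v_i\leq7d\qquad\forall i\in[k].
\end{equation}
Repeat the attempt, from the same Phase 1 state, until \eqref{eq:vacancy} holds. This takes $O(1)$ expected slots.

An absolute constant $k_0$ is chosen below. If $k<k_0$, then $u\leq7dk$ is bounded by a constant. The assigned users take their final actions, and the free users choose uniformly on every slot. Each slot hits $h$ with probability at least $k^{-u}$, which proves \eqref{eq:upper} in this case. Assume from now on that $k\geq k_0$.

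\subsection{Phase 3: Pairing groups}

A random group is unlikely to have exactly the size of a vacancy. Among many groups, however, those that are too large can be paired with those that are too small by the same amount.

Let $c_v$ be the number of actions with vacancy $v$. In one \emph{pairing step}, each free user joins a class $(i,1)$ or $(i,2)$, choosing each with probability $v_i/(2u)$. The classes are counted. Among the actions $i$ with $v_i=v\geq1$, let $A_{v,a}$ be the number for which class $(i,1)$ has size $a$. Define $B_{v,a}$ in the same way for the classes $(i,2)$. For each $a\in\{0,\ldots,v\}$, form $\min\{A_{v,a},B_{v,v-a}\}$ disjoint pairs by a fixed public rule. Each pair contains exactly $v$ users, and there are at most $c_v$ such pairs in total. Assign each pair to its own action with vacancy $v$. Thus $c_v$ becomes
\begin{equation}\label{eq:cv}
c_v'=c_v-\sum_{a=0}^v\min\{A_{v,a},B_{v,v-a}\}.
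\end{equation}
Every vacancy is either unchanged or reduced to zero, so \eqref{eq:vacancy} is preserved.

\begin{lem}\label{lem:poisson}
Let $\pi_v$ be the Poisson mass function with mean $v/2$, and let
$$\gamma_v=1-\sum_{a=0}^v\min\{\pi_v(a),\pi_v(v-a)\}.$$
There is an absolute constant $c>0$ such that $\gamma_v\leq(v+1)^{-c}$ for all $v\geq1$.
\end{lem}

\begin{IEEEproof}
Since $\gamma_v<1$ for each $v$, it suffices to show $\gamma_v=O(v^{-1/5})$. Put $\mu=v/2$. For large $\mu$ and an integer $a=\mu+y$ with $0\leq y\leq\mu^{3/5}$,
$$\ln\frac{\pi_v(a)}{\pi_v(v-a)}=-\sum_{i=\mu-y+1}^{\mu+y}\ln\frac{i}{\mu}=-\frac{y}{\mu}+O\left(\frac{y^3}{\mu^2}\right)=O(\mu^{-1/5}).$$
By Chebyshev's inequality, the values with $|a-\mu|>\mu^{3/5}$ have total mass at most $\mu^{-1/5}$.
\end{IEEEproof}

A class for vacancy $v$ has a binomial size with parameters $u$ and $v/(2u)$. By Le Cam's inequality, its law is within $v^2/(4u)$ of $\pi_v$ in total variation. Since $u\geq vc_v$, it follows that $|\expect{A_{v,a}}-c_v\pi_v(a)|\leq v/4$. Changing one user's choice changes $A_{v,a}$ by at most 2. By the Efron--Stein inequality, its variance is at most $2u\leq14dk$. Take $k_0$ large enough that $d\leq k$. Then
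$$\expect{|A_{v,a}-c_v\pi_v(a)|}=O(\sqrt{dk}),$$
and the same holds for $B_{v,a}$. So \eqref{eq:cv} gives, conditional on the current state,
$$\expect{c_v'}\leq\gamma_vc_v+O(d^{3/2}k^{1/2}).$$

Let $\Phi=\sum_iv_i^2=\sum_vv^2c_v$. After $s$ pairing steps from any state that satisfies \eqref{eq:vacancy},
$$\expect{\Phi}\leq k\max_{v\geq1}v^2\gamma_v^s+O(sd^{9/2}k^{1/2}).$$
By Lemma \ref{lem:poisson}, an absolute constant $s$ makes the first term at most $k/32$. The second term is then $k^{7/8+o(1)}$, and we choose $k_0$ so that it is also at most $k/32$. Each block of $s$ steps therefore achieves $\Phi\leq k/8$ with probability at least $1/2$. The phase runs until this happens, which takes $O(1)$ expected slots.

\subsection{Phase 4: Splitting the remaining users}

Let $w$ be the number of positive vacancies. If $w=0$ this phase is skipped. Otherwise, the number $u_0$ of free users satisfies
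$$u_0\leq\Phi\leq k/8,\qquad u_0^2\leq w\Phi\leq wk/8.$$
Initially all free users are \emph{active}. On each slot, the active users choose uniformly from $[k]$ and all others choose action 1. The number of other users is known, so the feedback reveals the counts of the active users.

In the first stage, an active user that shares its action with no other active user retires as a \emph{single}. The stage ends when at most $w$ users are active. The expected number still active after a slot is at most $u_0^2/k\leq w/8$. So each slot ends the stage with probability at least $7/8$.

In the second stage, whenever an action is chosen by between 1 and $m$ active users, those users retire together as a \emph{block}. The stage ends when nobody is active. Let $\theta$ be the number of active users divided by $k$, and let $\theta'$ be its next value. A user remains active only if $m$ others choose its action, so $\expect{\theta'\mid\theta}\leq\theta^{m+1}$. Define
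$$\theta_s=2^{-(m+1)^s-s-2}\qquad\forall s\geq0 .$$
Initially $\theta\leq\theta_0=1/8$, and $\theta$ never increases. If $\theta\leq\theta_s$, then
$$P[\theta'>\theta_{s+1}]\leq\theta_s^{m+1}/\theta_{s+1}\leq2^{-s-1}.$$
Passing from level $s$ to level $s+1$ thus takes at most $1+2^{-s}$ expected slots. For $s=\lceil\log\log k/\log(m+1)\rceil$ we have $\theta_s<1/k$, so nobody is active. The expected length of the stage is at most
$$\frac{\log\log k}{\log(m+1)}+3\leq\frac{\log\log k}{\log(\ell+1)}+O(1),$$
where the inequality uses $m=\min\{\ell,d\}$ and $d\geq k^{1/12}$.

Each single and each block has a public size and a public name, given by the slot and action on which it retired. There are at most $w$ blocks, and by \eqref{eq:vacancy} every block fits in every positive vacancy. Assign the blocks to distinct actions with positive vacancy, and fill all remaining places with the singles. The totals agree because $u_0=\sum_iv_i$. On one more slot, every user takes its assigned action and the counts equal $h$. Adding the lengths of the four phases proves Theorem \ref{thm:upper}.

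\section{Converse for large loads}\label{section:large}

\begin{thm}\label{thm:large}
Suppose $j\geq2$ entries of $h$ are at least $L\geq1$, and define
$$\lambda=\frac{j\log L}{k\log k}.$$
If $r$ is a positive integer with $256r^32^r\leq\lambda$, then every algorithm has $P[Z\leq r]\leq2^{-r}$. Consequently, if $\lambda\geq2$,
\begin{equation}\label{eq:large}
z^*(h)\geq\log\lambda-3\log\log\lambda-9 .
\end{equation}
\end{thm}

To deduce \eqref{eq:large}, take $r=\lfloor\log\lambda-3\log\log\lambda-8\rfloor$. There is nothing to prove if $r<1$. Otherwise $r$ satisfies the hypothesis and $\expect{Z}\geq(r+1)(1-2^{-r})\geq r$. The next subsections prove the probability bound.

\subsection{Preliminary definitions}

Fix an algorithm and an integer $r$ as in the theorem. In this section define
$$m=1+(r+1)k,\qquad p=\left\lceil\frac{j-1}{r}\right\rceil,\qquad K=k^{4r},\qquad R=K^{1+5m/p}.$$
Since $m\leq3rk$ and $2m\leq k^{r+3}$,
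\begin{equation}\label{eq:K}
k^{r+1}+m\leq K,\qquad 2k^r\sqrt{2m}\leq K .
\end{equation}
Define thresholds by $\Delta_r=1$ and $\Delta_{t-1}=(R\Delta_t)^2$. Then $R^2\Delta_0=R^{2^{r+1}}$. Since $p\geq j/(2r)$, we have $\log R\leq124r^3(k/j)\log k$. The hypothesis on $r$ therefore implies
\begin{equation}\label{eq:L}
L\geq R^{2^{r+1}}\geq k^r\Delta_0 .
\end{equation}

Let $e_1,\ldots,e_k$ be the unit vectors of $\mathbb{R}^k$. For a sequence of actions $x$ of length at least $t$, put
$$a_t(x)=(1,e_{x_1},\ldots,e_{x_t})\in\{0,1\}^{1+tk}.$$
For a vector $z$ indexed by such sequences, put $A_tz=\sum_xz_xa_t(x)$. Let $M^t_x$ be the number of users whose first $t$ actions are $x\in[k]^t$. Then
$$A_tM^t=(n,F[1],\ldots,F[t]).$$

For $t\in[r]$, let $m_t=1+(t+1)k\leq m$ and $W_t=\lfloor k^r\Delta_t\rfloor$. A \emph{certificate for slot $t$} is a pair $(V,S)$ with these properties:
\begin{enumerate}
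\item $V$ is a subspace of $\mathbb{R}^{1+tk}\times\mathbb{R}^k$ of codimension $p$. It is spanned by some unit vectors and some vectors of the form $(a_t(x),e_i)$.
\item $S\subseteq[k]^t$, and $A_{t-1}$ has rank $|S|-p$ on $\mathbb{R}^S$.
\item The only $z\in\mathbb{R}^S$ with $A_{t-1}z=0$ and $(A_tz,0)\in V$ is $z=0$.
\end{enumerate}
Certificates are deterministic objects. Property 2 implies $|S|\leq m$. By \eqref{eq:K}, there are at most $K^m$ choices for each of $V$ and $S$.

The certificate \emph{holds} if
\begin{align}
M^t_x&\geq\Delta_{t-1}\qquad\forall x\in S,\label{eq:holds1}\\
(A_tM^t,h)&\in V+\{0,\ldots,W_t\}^{m_t}.\label{eq:holds2}
\end{align}
Informally, \eqref{eq:holds1} leaves $p$ directions in which the new feedback has large fluctuations, while \eqref{eq:holds2} confines it to a small range in all of them.

\subsection{Success produces a certificate}

\begin{lem}\label{lem:certificate}
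If $F[r]=h$, then some certificate for some slot $t\in[r]$ holds.
\end{lem}

\begin{IEEEproof}
For $t\in\{0,\ldots,r\}$ define
\begin{align*}
H_t&=\{x\in[k]^r:M^r_x\geq\Delta_t\},\\
V_t&=\mathrm{span}\{(a_t(x),e_{x_r}):x\in H_t\},\\
\rho_t&=\dim\{y\in\mathbb{R}^k:(0,y)\in V_t\}.
\end{align*}
Note that $H_{t-1}\subseteq H_t$. If $h_i\geq L$, then \eqref{eq:L} shows that some $x\in H_0$ has $x_r=i$, so $(1,e_i)\in V_0$. Hence $\rho_0\geq j-1$. Also $\rho_r=0$, because $e_{x_r}$ is the last block of $a_r(x)$. So we can fix $t\in[r]$ with $\rho_{t-1}-\rho_t\geq p$.

Define
$$\mathcal{K}=\{z\in\mathbb{R}^{H_{t-1}}:A_{t-1}z=0\},\qquad\mathcal{K}'=\{z\in\mathcal{K}:(A_tz,0)\in V_t\}.$$
The map $Bz=\sum_xz_xe_{x_r}$ has rank $\rho_{t-1}$ on $\mathcal{K}$. If $z\in\mathcal{K}'$, then both $(A_tz,Bz)$ and $(A_tz,0)$ lie in $V_t$, and so does $(0,Bz)$. Thus $B$ has rank at most $\rho_t$ on $\mathcal{K}'$. It follows that $\mathcal{K}'$ has codimension at least $p$ in $\mathcal{K}$.

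Therefore $E=\{(A_tz,0):z\in\mathcal{K}\}$ contains a $p$-dimensional subspace $E'$ with $E'\cap V_t=\{0\}$. Complete $V_t\oplus E'$ to the whole space with linearly independent unit vectors. Let $V$ be the span of $V_t$ and those unit vectors. Then $V$ has Property 1, and $E+V$ is the whole space.

Let $Q\subseteq[k]^t$ be the set of length-$t$ prefixes of members of $H_{t-1}$. The maps $A_{t-1}$ and $A_t$ depend only on these prefixes. If $\sigma$ is the rank of $A_{t-1}$ on $\mathbb{R}^Q$, then the map
$$z\mapsto\big(A_{t-1}z,\ (A_tz,0)+V\big)$$
has rank $\sigma+p$ on $\mathbb{R}^Q$. Let $S\subseteq Q$ index a basis among its columns. This gives Properties 2 and 3. Condition \eqref{eq:holds1} follows from $S\subseteq Q$.

Finally,
$$(A_tM^t,h)=\sum_{x\in[k]^r}M^r_x\,(a_t(x),e_{x_r}).$$
The terms with $x\in H_t$ lie in $V$. The others sum to an integer vector with entries in $[0,k^r\Delta_t]$. This proves \eqref{eq:holds2}.
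\end{IEEEproof}

\subsection{Each certificate is unlikely}

\begin{lem}\label{lem:unlikely}
Each certificate holds with probability at most $2K^{2m}(K/R)^p$.
\end{lem}

\begin{IEEEproof}
Fix a certificate $(V,S)$ for slot $t$. Condition on a value $f$ of $(F[1],\ldots,F[t-1])$ that has positive probability. Evaluating $g_1,\ldots,g_t$ along $f$ gives a fixed map from seeds to $[k]^t$. Let $\pi_x$ be the measure of the seeds mapped to $x$, and let $M_x$ count the users with such seeds. By induction over the slots, the feedback equals $f$ exactly when $A_{t-1}M=(n,f)$, and in that case $M^t=M$. So the conditional mass function of $M^t$ satisfies
$$P_f(M)\propto\prod_x\frac{\pi_x^{M_x}}{M_x!}$$
on the nonnegative integer solutions of $A_{t-1}M=(n,f)$. Let $\mathcal{E}$ be the set of $M$ with $P_f(M)>0$ for which the certificate holds.

Put $J=\lfloor\sqrt{\Delta_{t-1}/(2m)}\rfloor$ and
$$\mathcal{Z}=\{z\in\{-J,\ldots,J\}^S:A_{t-1}z=0\}.$$
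On $\mathbb{R}^S$, the vector $A_{t-1}z$ is determined by $|S|-p$ of its coordinates. Hence it takes at most $(mJ+1)^{|S|-p}$ values on $\{0,\ldots,J\}^S$. Subtracting one element of a largest fiber from all elements of that fiber gives
\begin{equation}\label{eq:Zsize}
|\mathcal{Z}|\geq m^{-m}(J+1)^p .
\end{equation}

For $M\in\mathcal{E}$ and $z\in\mathcal{Z}$, both $M+z$ and $M-z$ are nonnegative solutions, and \eqref{eq:holds1} gives
$$\frac{P_f(M+z)P_f(M-z)}{P_f(M)^2}=\prod_{x\in S}\prod_{i=1}^{|z_x|}\left(1-\frac{|z_x|}{M_x+i}\right)\geq1-\frac{mJ^2}{\Delta_{t-1}}\geq\frac12 .$$
In particular $P_f(M+z)+P_f(M-z)\geq P_f(M)$. Since $\mathcal{Z}=-\mathcal{Z}$,
\begin{equation}\label{eq:shift}
\sum_{M\in\mathcal{E}}\sum_{z\in\mathcal{Z}}P_f(M+z)\geq\frac{|\mathcal{Z}|}{2}P_f(\mathcal{E}).
\end{equation}

Let $N_V$ be the number of cosets of $V$ that meet $\{0,\ldots,W_t\}^{m_t}$. Fix a vector $M'$. If $M'=M+z$ with $M\in\mathcal{E}$, then \eqref{eq:holds2} restricts $(A_tz,0)$ to $N_V$ cosets. By Property 3, distinct $z\in\mathcal{Z}$ give distinct cosets. So each $M'$ occurs at most $N_V$ times on the left of \eqref{eq:shift}, and that sum is at most $N_V$.

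The space $V$ has a basis of $m_t-p$ vectors with entries in $\{0,1\}$. Start from a point of $\{0,\ldots,W_t\}^{m_t}$ and add combinations of this basis with coefficients in $\{0,\ldots,W_t\}$. This gives $(W_t+1)^{m_t-p}$ distinct points of the same coset, all in $\{0,\ldots,m_tW_t\}^{m_t}$. Therefore $N_V\leq m^m(W_t+1)^p$. Together with \eqref{eq:Zsize} and \eqref{eq:shift}, this gives
$$P_f(\mathcal{E})\leq2m^{2m}\left(\frac{W_t+1}{J+1}\right)^p\leq2m^{2m}\left(\frac{2k^r\sqrt{2m}}{R}\right)^p .$$
Apply \eqref{eq:K} and average over $f$.
\end{IEEEproof}

There are at most $rK^{2m}$ certificates, and $(K/R)^p=K^{-5m}$. Lemmas \ref{lem:certificate} and \ref{lem:unlikely} give
$$P[Z\leq r]\leq2rK^{-m}\leq2^{-r}.$$
This proves Theorem \ref{thm:large}.

\section{Converse for small loads}\label{section:small}

\begin{thm}\label{thm:small}
Suppose $k\leq n$ and every entry of $h$ is at most a positive integer $L$. If $r$ is a positive integer with
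\begin{equation}\label{eq:rsmall}
\big(4(L+1)r\big)^{r+2}\leq\frac{\log n}{10},
\end{equation}
then every algorithm has $P[Z\leq r]\leq1/(2r)$. Consequently, if $n\geq16$,
\begin{equation}\label{eq:small}
z^*(h)\geq\frac{\log\log n}{\log(L+1)+\log\log\log n+2}-4 .
\end{equation}
\end{thm}

To deduce \eqref{eq:small}, let $\Lambda=\log\log n$ and let $\Gamma\geq4$ be the denominator. Take $r=\lfloor(\Lambda-4)/\Gamma\rfloor-2$, which is at least $\Lambda/\Gamma-4$. There is nothing to prove if $r<1$. Otherwise $\log(4(L+1)r)\leq\Gamma$, so \eqref{eq:rsmall} holds and $\expect{Z}\geq(r+1)(1-1/(2r))\geq r$. The next subsections prove the probability bound.

\subsection{Virtual users}

Fix an algorithm and an integer $r$ that satisfies \eqref{eq:rsmall}. Put $q=L+1$ and $s=\lfloor n/q\rfloor$. Then $s\geq n/(2q)\geq2$. Form $q$ disjoint ordered \emph{teams} of $s$ users. Each team is a virtual user whose output on a slot is its own count vector.

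Consider an observer that sees these team counts and is also shown some seeds. Let $J_1,\ldots,J_q$ be independent of the seeds and of each other, and uniform on $\{0,\ldots,\lfloor s/2\rfloor-1\}$. The observer is shown the first $J_i$ seeds of team $i$ and the seeds of all users outside the teams. The other seeds are \emph{hidden}. Let $\mathcal{F}_t$ consist of the $J_i$, the revealed seeds, and all team counts through slot $t$. The observer does not affect the algorithm.

Fix the $J_i$, the revealed seeds, and a possible value of the team counts through slot $t$. This fixes the feedback, and hence the maps from seeds to actions on slots $1,\ldots,t+1$. By induction over the slots, that value occurs exactly when each team produces its stated counts under these maps. Call these $q$ events $E_1,\ldots,E_q$. The event $E_i$ depends only on the hidden seeds of team $i$, and it is symmetric in them. So, given $\mathcal{F}_t$, different teams are independent and the hidden seeds within a team are exchangeable.

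The conditional density of a hidden seed $X$ of team $i$ is
$$\alpha^i_t(x)=P[E_i\mid X=x]/P[E_i].$$
Set $\alpha^i_t\equiv1$ in the null case $P[E_i]=0$. Note that $\alpha^i_{t+1}$ is determined by $\mathcal{F}_t$ and the counts of team $i$ on slot $t+1$. Write $\alpha^i_t(G)=\int_G\alpha^i_t(x)\,dx$, and write $|G|$ for Lebesgue measure. Define the \emph{overlap}
$$G_t=\{x\in[0,1):\alpha^i_t(x)\geq4^{-t}\ \ \forall i\in[q]\}.$$

Initially $|G_0|=1$. If $F[r]=h$, then each action has at most $q-1$ users on slot $r$, so some team is absent from it. That team's density vanishes almost everywhere on the seeds that select this action. Thus, almost surely,
\begin{equation}\label{eq:vanish}
Z\leq r\implies|G_r|=0 .
\end{equation}
It remains to show that the overlap is unlikely to vanish this quickly.

\subsection{Preliminary inequalities}

The first lemma limits how sharply the observer can locate a seed.

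\begin{lem}\label{lem:tail}
Suppose $2/s\leq\gamma\leq1$ and $K=(15q/\gamma)^{r+1}$. For all $t\leq r$ and $i\in[q]$,
$$\expect{\alpha^i_t(\{x:\alpha^i_t(x)>K\})}\leq3\gamma .$$
\end{lem}

\begin{IEEEproof}
Condition on $J_1,\ldots,J_q$. Team $i$ has $N\geq s/2\geq n/(4q)$ hidden seeds. Let $B=\{x:\alpha^i_t(x)>K\}$, so $|B|\leq1/K$. Let $Y$ be the number of these seeds in $B$. The quantity to bound is $\beta=\expect{Y}/N$.

Select $u=\lceil\gamma N\rceil\leq2\gamma N$ of these hidden users, and fix all other seeds. On each slot, the team counts are determined by the past and by the count vector of the $u$ selected users. The number of possible histories of team counts, and hence of sets $B$, is at most
$$\binom{u+k-1}{u}^t\leq\big(e(1+k/u)\big)^{ut}\leq(15q/\gamma)^{ur}.$$
Here we used $k/u\leq n/(\gamma N)\leq4q/\gamma$. A union bound over these sets shows that all $u$ selected seeds lie in $B$ with probability at most $\gamma^u$.

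By exchangeability and Jensen's inequality, the same probability equals
$$\expect{\frac{Y(Y-1)\cdots(Y-u+1)}{N(N-1)\cdots(N-u+1)}}\geq\expect{\left(\frac{(Y-u)^+}{N}\right)^u}\geq\big((\beta-2\gamma)^+\big)^u .$$
Hence $\beta\leq3\gamma$.
\end{IEEEproof}

The second lemma shows that one team's next output hardly changes the posterior mass of a set determined without that output. The revealed seeds are needed here.

\begin{lem}\label{lem:stable}
Fix $t<r$ and $i\in[q]$. Let $G$ be a random Borel set determined by $\mathcal{F}_t$ and the slot $t+1$ counts of the teams other than $i$. Then
$$\expect{\big(\alpha^i_{t+1}(G)-\alpha^i_t(G)\big)^2}\leq\epsilon,\qquad\mbox{where }\epsilon=\frac2s+\sqrt{\frac{2r\ln k}{s}} .$$
\end{lem}

\begin{IEEEproof}
Let $X_1,\ldots,X_s$ be the seeds of team $i$. Let $T$ be all team counts through slot $t$. Let $\Omega$ consist of the other teams' $J$ values and the revealed seeds outside team $i$. With mutual information in nats, define
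$$c_j=I(X_s;T\mid X_1,\ldots,X_j,\Omega)\qquad\forall j\in\{0,\ldots,s-1\}.$$
Independence of the seeds and the chain rule give
$$c_{j+1}-c_j=I(X_s;X_{j+1}\mid T,X_1,\ldots,X_j,\Omega).$$
For the same reason, conditioning on further independent seeds can only increase $c_j$. Given all seeds except $X_s$, the variable $T$ takes at most $k^t$ values. Thus $0\leq c_j\leq r\ln k$. Averaging the displayed identity over $j=J_i$ shows that two hidden seeds $X,X'$ of team $i$ satisfy
$$I(X;X'\mid\mathcal{F}_t)\leq\frac{r\ln k}{\lfloor s/2\rfloor}\leq\frac{4r\ln k}{s}.$$
Let $\xi$ be the total variation distance, given $\mathcal{F}_t$, between their joint law and the product of its marginals. Pinsker's and Jensen's inequalities give $\expect{\xi}\leq\sqrt{2r\ln k/s}$.

Now condition on $\mathcal{F}_t$ and on the other teams' new counts. This fixes $G$, and the new counts do not change the law of team $i$. The fraction of its hidden seeds in $G$ has conditional mean $\alpha^i_t(G)$ and conditional variance at most $2/s+\xi$. Its conditional mean given $\mathcal{F}_{t+1}$ is $\alpha^i_{t+1}(G)$. Taking a conditional expectation cannot increase variance, which proves the lemma.
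\end{IEEEproof}

\subsection{The overlap survives}

Put $\eta=1/(22r^2q)$ and $\delta_0=1$. Define recursively
$$\gamma_t=\eta^24^{-r}\delta_t,\qquad K_t=(15q/\gamma_t)^{r+1},\qquad\delta_{t+1}=\frac{\delta_t}{2}(4^rK_t)^{-q}.$$
We first check the sizes of these parameters. Let $y_t=\log(15q/\gamma_t)$. Then $2r+1\leq y_0\leq(4qr)^2$, and
$$y_{t+1}=y_t+1+q\big(2r+(r+1)y_t\big)\leq4qry_t .$$
By \eqref{eq:rsmall}, $y_r\leq(\log n)/10$. It follows that
$$q\leq n^{0.1},\qquad s\geq n^{0.9}/2,\qquad\gamma_r\geq n^{-0.1},\qquad\frac{16^r}{\eta\delta_r^2}\leq n^{0.2}.$$
Condition \eqref{eq:rsmall} also forces $r\leq\log n$ and $\log n\geq5120$. Thus $\epsilon\leq6n^{-0.45}\log n$, and
\begin{equation}\label{eq:sizes}
\gamma_t\geq2/s\quad\forall t\leq r,\qquad\epsilon\,16^r/\delta_r^2\leq\eta .
\end{equation}

\begin{lem}\label{lem:survive}
For each $t\in\{0,\ldots,r-1\}$,
$$P\big[\,|G_t|\geq\delta_t\mbox{ and }|G_{t+1}|<\delta_{t+1}\big]\leq11q\eta .$$
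\end{lem}

\begin{IEEEproof}
Define
$$\beta^i(x)=\expect{\alpha^i_{t+1}(x)1_{\{\alpha^i_{t+1}(x)>K_t\}}\;\middle|\;\mathcal{F}_t}.$$
Lemma \ref{lem:tail} gives $\expect{\int\beta^i(x)\,dx}\leq3\gamma_t$. Let
$$B_0=\{x\in G_t:\beta^i(x)\leq\eta4^{-t}\ \ \forall i\in[q]\}.$$
Then $\expect{|G_t\setminus B_0|}\leq3q\gamma_t4^t/\eta\leq3q\eta\delta_t$. Hence, except with probability $6q\eta$,
\begin{equation}\label{eq:good0}
|G_t\setminus B_0|\leq\delta_t/2 .
\end{equation}

Expose the new team counts one team at a time, and put
$$B_i=\{x\in B_{i-1}:\alpha^i_{t+1}(x)\geq4^{-t-1}\},\qquad a_i=4^{-t}|B_{i-1}| .$$
The set $B_{i-1}$ is determined by $\mathcal{F}_t$ and the new counts of teams $1,\ldots,i-1$. Also $B_q\subseteq G_{t+1}$. We claim that, except with probability $5\eta$, both of the following hold:
\begin{align}
\alpha^i_{t+1}\big(B_{i-1}\cap\{\alpha^i_{t+1}>K_t\}\big)&\leq a_i/4,\label{eq:good1}\\
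\big|\alpha^i_{t+1}(B_{i-1})-\alpha^i_t(B_{i-1})\big|&\leq4^{-r}\delta_r.\label{eq:good2}
\end{align}
Indeed, condition on $\mathcal{F}_t$ and the new counts of the first $i-1$ teams. By conditional independence, the left side of \eqref{eq:good1} has mean $\int_{B_{i-1}}\beta^i(x)\,dx\leq\eta a_i$. So \eqref{eq:good1} fails with probability at most $4\eta$. By Lemma \ref{lem:stable} and \eqref{eq:sizes}, \eqref{eq:good2} fails with probability at most $\eta$.

Suppose $|G_t|\geq\delta_t$, that \eqref{eq:good0} holds, and that \eqref{eq:good1}--\eqref{eq:good2} hold for all $i$. We show by induction that
\begin{equation}\label{eq:Bi}
|B_i|\geq\frac{\delta_t}{2}(4^rK_t)^{-i}\qquad\forall i\in\{0,\ldots,q\}.
\end{equation}
The case $i=0$ follows from \eqref{eq:good0}. If \eqref{eq:Bi} holds for $i-1$, then $|B_{i-1}|\geq\delta_r$, so the right side of \eqref{eq:good2} is at most $a_i/4$. Since $B_{i-1}\subseteq G_t$, we have $\alpha^i_t(B_{i-1})\geq a_i$. Hence $\alpha^i_{t+1}(B_{i-1})\geq3a_i/4$.

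Points with density below $4^{-t-1}$ carry at most $a_i/4$ of this mass. By \eqref{eq:good1}, so do points with density above $K_t$. The remaining mass lies in $B_i$ and has density at most $K_t$. Therefore $K_t|B_i|\geq a_i/4\geq4^{-r}|B_{i-1}|$, which proves \eqref{eq:Bi}.

Taking $i=q$ gives $|G_{t+1}|\geq\delta_{t+1}$. The excluded events have total probability at most $6q\eta+5q\eta$.
\end{IEEEproof}

Summing over $t$ shows that $|G_r|\geq\delta_r>0$ except with probability $11rq\eta=1/(2r)$. With \eqref{eq:vanish}, this proves Theorem \ref{thm:small}.

\section{Optimal coordination times}\label{section:consequences}

\subsection{A fixed number of actions}

\begin{cor}\label{cor:fixed}
For each $k\geq2$ there is a constant $C_k$ such that every target with $D\geq4$ satisfies
$$\log\log D-3\log\log\log D-C_k\leq z^*(h)\leq\log\log D+C_k .$$
The supremum of $z^*(h)$ over all $k$ and all targets for $n$ users is $(1+o(1))\log\log n$ as $n\rightarrow\infty$.
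\end{cor}

\begin{IEEEproof}
The upper bounds follow from Theorem \ref{thm:upper}. The two largest entries of $h$ are at least $D/(k-1)$. Apply Theorem \ref{thm:large} with $j=2$, and absorb bounded values of $D$ into $C_k$. For the last statement, use $h=(\lfloor n/2\rfloor,\lceil n/2\rceil)$.
\end{IEEEproof}

In the single channel model of \cite{neely}, the optimal time to make exactly $a$ users transmit is therefore $(1+o(1))\log\log\min\{a,n-a\}$ as $\min\{a,n-a\}\rightarrow\infty$.

\subsection{Even sharing of many channels}

\begin{cor}\label{cor:even}
Suppose $n\geq k\geq2$ and every entry of $h$ is $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Let $L=\lfloor n/k\rfloor$ and define $\Psi$ by \eqref{eq:Psi}.
\begin{enumerate}
\item If $n\geq16$, then
$$\frac{\Psi}{4+\log\log\log n}-O(1)\leq z^*(h)\leq\Psi+O(1).$$
\item Along any sequence of such problems, $z^*(h)$ is bounded if and only if there is a constant $c>0$ with $(\log k)^c\leq L+1\leq k^{1/c}$ throughout.
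\item If $\Psi\rightarrow\infty$ and $\log(L+1)/\log\log\log n\rightarrow\infty$, then $z^*(h)=(1+o(1))\Psi$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Theorem \ref{thm:upper}, with $\ell=L$ and $D\leq2kL$, gives $z^*(h)\leq\Psi+O(1)$.

If $L>k$, the second term of $\Psi$ is at most 1. Theorem \ref{thm:large}, with $j=k$, then gives
\begin{equation}\label{eq:even1}
z^*(h)\geq\Psi-3\log(\Psi+1)-O(1).
\end{equation}
If $L\leq k$, the first term of $\Psi$ is at most 1. For $n\geq16$, Theorem \ref{thm:small}, with $L+1$ in place of $L$, gives
\begin{equation}\label{eq:even2}
z^*(h)\geq\frac{\log\log n}{\log(L+1)+\log\log\log n+3}-4 .
\end{equation}
Since $n\geq k$, these bounds prove parts 1 and 3.

The condition in part 2 says exactly that $\Psi$ is bounded. If $\Psi\rightarrow\infty$ along a subsequence with $L>k$, then \eqref{eq:even1} diverges. If this happens with $L\leq k$, then $\log\log n$ and $\log\log n/\log(L+1)$ both diverge, and so does \eqref{eq:even2}.
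\end{IEEEproof}

\subsection{Self-competition in repeated games}

Consider a symmetric game in which a user's payoff lies in $[0,1]$ and is a common function of its own action and the count vector. The game is known and the counts are announced after each slot. Let $w^*$ be the largest average payoff per user over all count vectors. Following \cite{neely}, the \emph{Self-Competition score} of an algorithm is a user's expected total payoff over $T$ slots when all $n$ users run independent copies. It is at most $Tw^*$.

\begin{cor}
Every such game has an algorithm with Self-Competition score at least $Tw^*-\log\log n-O(1)$ for all $T$. There are two-action games in which every algorithm scores at most $Tw^*-(1-o(1))\log\log n$ for all $T\geq\log\log n$.
\end{cor}

\begin{IEEEproof}
Apply Theorem \ref{thm:upper} to a count vector that attains $w^*$. By symmetry, all users have the same expected score, and the average loss is at most 1 on each slot before $Z$.

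For the second statement, pay every user 1 when exactly $\lfloor n/2\rfloor$ users choose action 1, and pay 0 otherwise. Theorem \ref{thm:large} applies with some $r=(1-o(1))\log\log n\leq T$. With probability at least $1-2^{-r}$, nothing is earned on the first $r$ slots.
\end{IEEEproof}

\section{Conclusion}

With count feedback, $n$ cooperating indistinguishable users can realize any division into commonly labeled roles within $\log\log n+O(1)$ expected slots. In the worst case, no algorithm improves the leading term. Even sharing of $k$ channels by $n\geq k$ users takes bounded time exactly when the load lies between a power of $\log k$ and a power of $k$, in the sense of Corollary \ref{cor:even}.

Two gaps remain in these results. For fixed $k$, the bounds differ by an additive term of order $\log\log\log D$. For one user per channel, they differ by a factor of order $\log\log\log n$. The optimal time for general uneven targets with growing $k$ is also open.

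\end{document}
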